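\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\goal}{\mathrm{Goal}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dppw}{\mathsf{dppw}}
\newcommand{\dtpw}{\mathsf{dtpw}}
\newcommand{\op}[1]{\mathsf{#1}}

\title{Strong NP-Hardness of the Witness Problem for Markov Chains\\
of Directed Path-Partition Width Three or Tree Width One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A witnessing subsystem of a Markov chain is a set of states inside which the goal
is reached with at least a given probability. Jantsch, Piribauer and Baier proved
that deciding whether a witness of a given size exists is NP-hard for chains of
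directed path-partition width ($\dppw$) six. Their chains contain cycles and
probabilities with exponentially large denominators. This paper shows that the
problem is NP-complete for acyclic planar chains with $\dppw\le 3$, one initial
state and two goal states, even if every transition probability is $1/2$ or $1$
and the threshold is $1/2$. Under the exponential time hypothesis, such instances
with $N$ states cannot be solved in time $2^{o(N/\log N)}$. A second reduction
shows strong NP-completeness for chains whose underlying undirected graph is a
tree of maximum degree three and whose transition probabilities are multiples of
$1/4$. These chains have many initial states and many goal states, and they use
some edges of the tree in both directions.
\end{abstract}

\section{Introduction}

When a model checker reports that a discrete-time Markov chain (DTMC) reaches its
goal with probability at least $\lambda$, one would like to know which states are
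responsible. A \emph{witnessing subsystem}, or critical subsystem, answers this
question by a set of states whose paths alone carry probability at least
$\lambda$~\cite{WJAKB14,FJB20,Jantsch22}. The \emph{witness problem} asks whether
there is such a set of at most a given size.

Funke, Jantsch and Baier~\cite{FJB20} showed that the problem is NP-complete for
acyclic DTMCs. They also gave a polynomial-time algorithm for trees whose edges
point away from a single initial state. Jantsch, Piribauer and Baier~\cite{JPB21}
then asked whether tractability extends to chains that resemble trees. They
defined the directed path-partition width $\dppw$ and the directed tree-partition
width $\dtpw$, and proved NP-hardness for chains with $\dppw=\dtpw=6$. Hardness for
bounded undirected tree width follows. This theorem is the closest predecessor of
our results.

The theorem leaves two natural hopes for efficient algorithms. The first concerns
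the numbers. The reduction of~\cite{JPB21} starts from the partition problem and
stores its integers in the transition probabilities. It is therefore compatible
with a pseudo-polynomial algorithm for every fixed width, which would run in
polynomial time on models that only toss fair coins. Binary probabilities can be
simulated by fair coins in a standard way (see, e.g.,~\cite{ZP96}), but this does
not preserve the witness problem. The auxiliary states count towards the size of a
witness, and those that represent low-order digits can be dropped at almost no
loss. The second hope concerns the graph. The chains of~\cite{JPB21} contain
complete bipartite graphs between consecutive layers, so they say nothing about
chains whose undirected graph is itself a tree. We rule out both possibilities,
unless $\mathrm{P}=\mathrm{NP}$.

We take two ideas from~\cite{JPB21}: a layered chain evaluates a matrix product,
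and a threshold can test an equality if it sits at the maximum of a concave
function. Encoding vectors by prime factors is the classical technique for the
subset product problem~\cite[SP14]{GJ79}. Kubo, Makino and Sakamoto~\cite{KMS24}
proved strong NP-hardness for a different problem on nonnegative $2\times2$
matrices, in which the order of the factors is chosen. Our second reduction uses
that a product of two numbers with fixed sum is largest when they are equal, as
does Karp's reduction from partition to maximum cut~\cite{Karp72}. It is similar in
spirit to Ohsaka's hardness result for determinant maximization on star-shaped
matrices~\cite{Ohsaka22}.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item The witness problem is NP-complete for acyclic planar DTMCs with
$\dppw\le3$, one initial state, two goal states, transition probabilities in
$\{1/2,1\}$ and threshold $1/2$ (Theorem~\ref{thm:three}). Compared
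with~\cite{JPB21}, the width is halved, and neither cycles nor large numbers are
needed.
\item The reduction has almost linear size. Under the exponential time hypothesis
it excludes running time $2^{o(N/\log N)}$ on these chains, where $N$ is the number
of states. Trying all $2^N$ subsets is then optimal up to a logarithmic factor in
the exponent.
\item The problem is strongly NP-complete for DTMCs whose undirected graph is a
tree of maximum degree three and whose transition probabilities are multiples of
$1/4$ (Theorem~\ref{thm:tree}). Thus hardness starts at tree width one. This result
uses a uniform distribution over many initial states, many goal states, and
transitions in both directions, all of which the model of~\cite{JPB21} allows.
\end{itemize}

\section{Preliminaries}

\noindent\textbf{Markov chains.}
We use the model of~\cite{JPB21}. A DTMC $\M=(S,P,\iota)$ has a finite state set
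$S$, a nonnegative rational transition matrix $P$ with row sums at most one, and a
nonnegative rational initial vector $\iota$ with sum at most one. Missing
probability is lost, and no failure state is added for it. A state $s$ is
\emph{initial} if $\iota(s)>0$. A set $\goal\subseteq S$ of states without outgoing
transitions is given with the chain.

\smallskip
\noindent\textbf{Graphs and widths.}
The graph of $\M$ has an edge $(s,s')$ whenever $P(s,s')>0$. Its \emph{undirected
graph} joins two distinct states if there is an edge between them in at least one
direction. Planarity, degrees and tree width refer to the undirected graph. A
\emph{directed path partition} is a partition of $S$ such that contracting the
blocks, and ignoring edges inside blocks, gives a directed path. The least possible
size of a largest block is $\dppw(\M)$. Allowing a tree directed away from its root
in place of the path defines $\dtpw(\M)\le\dppw(\M)$.

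\smallskip
\noindent\textbf{Witnessing subsystems.}
For $T\subseteq S$, let $\pr_T$ be the sum of
$\iota(s_0)\prod_{i<r}P(s_i,s_{i+1})$ over all paths $s_0\dots s_r$ that stay in
$T$ and end in $\goal$. This quantity is monotone in $T$.

\begin{definition}[Witness problem]
Given a DTMC $\M$, an integer $K$ and a rational $\lambda$, decide whether some
$T\subseteq S$ satisfies $|T|\le K$ and $\pr_T\ge\lambda$.
\end{definition}

In~\cite{JPB21} a subsystem may also omit transitions. This never increases the
probability, so the two definitions agree. The problem is in NP, since $\pr_T$ is
obtained by solving linear equations. \emph{Strong} NP-hardness means hardness when
all numerators and denominators, including those of $\lambda$, are written in
unary.

\smallskip
\noindent\textbf{Conventions.}
We write $[n]=\{1,\dots,n\}$. A number \emph{has $\ell$ digits} if it is an integer
multiple of $2^{-\ell}$, and it is \emph{dyadic} if this holds for some $\ell$. All
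constants in $O(\cdot)$ are absolute. The exponential time hypothesis (ETH) states
that for some $c>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{cv})$.
By the sparsification lemma~\cite{IPZ01}, ETH implies that 3-SAT with $v$ variables
and $s$ clauses cannot be solved in time $2^{o(v+s)}$.

\section{The sparse vector sum problem}

Both reductions start from the same intermediate problem.

\begin{definition}[Sparse vector sum, SVS]
An instance consists of vectors $e_1,\dots,e_n,t\in\mathbb N^d$ and a number
$k\in[n]$, where $d\le n$, $\|e_i\|_1\le3$ and $\|t\|_1\le3n$. A \emph{solution} is
a set $I\subseteq[n]$ with $|I|=k$ and $\sum_{i\in I}e_i=t$. The question is whether
a solution exists.
\end{definition}

The next proof is the textbook reduction from 3-SAT to subset sum, combined with
the usual way of bounding occurrences~\cite{Tovey84}. We include it to keep track
of the size.

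\begin{lemma}\label{lem:svs}
SVS is NP-hard. Under ETH it cannot be solved in time $2^{o(n)}$.
\end{lemma}

\begin{proof}
In a 3-SAT formula, replace the occurrences of each variable by fresh variables
$x_1,\dots,x_r$ and add the clauses $\neg x_1\vee x_2,\dots,\neg x_r\vee x_1$. The
size grows by a constant factor, and each literal now occurs in at most two
clauses. Let the new formula have $v$ variables and $s$ clauses.

Use one coordinate for each variable and two coordinates $C,C'$ for each clause
$C$. The vector of a literal has a $1$ at its variable and at each clause $C$
containing it. For each clause $C$ and $j\in\{0,1,2\}$, add a slack vector with $j$
at $C$ and $1$ at $C'$. The target has $3$ at every coordinate $C$ and $1$
elsewhere, and $k=v+s$. A solution picks one literal for each variable and one
slack vector for each clause. The slack can complete coordinate $C$ exactly if a
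literal of $C$ was picked. Finally, $n=2v+3s$, $d=v+2s$ and $\|t\|_1=v+4s$.
\end{proof}

From now on an instance of SVS is fixed. We assume that $n$ exceeds a sufficiently
large absolute constant, since smaller instances can be solved directly.

\section{Hardness for fair-coin DTMCs with directed path-partition width three}

The reduction proceeds as follows:
\[
\text{SVS}\ \longrightarrow\ \text{products of $k$ triangular matrices}
\ \longrightarrow\ \text{witness problem, }\dppw\le3 .
\]
Two states in each layer carry a two-dimensional vector. The third state is used to
perform arithmetic with fair coins, and to form optional paths that switch the
matrices on.

\subsection{From vector sums to matrix products}

Let $\varepsilon$ be the power of two with $n^{-3}/2<\varepsilon\le n^{-3}$. We
first encode the vectors by short numbers that are very close to one.

\begin{lemma}\label{lem:product}
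One can compute in polynomial time numbers
$\rho_1,\dots,\rho_n\in[1,1+\varepsilon^2]$ with $O(\log n)$ digits and
$\rho\in[1,(1+\varepsilon^2)^n]$ with $O(n\log n)$ digits such that, for all
$I\subseteq[n]$,
\[
\prod_{i\in I}\rho_i=\rho\iff\sum_{i\in I}e_i=t .
\]
\end{lemma}

\begin{proof}
Let $\mu=\lceil9\log_2n\rceil$. For $j=1,\dots,d$ in turn, let $q_j$ be the least
odd prime dividing none of $Q_1,\dots,Q_{j-1}$, and let $Q_j$ be the least multiple
of $q_j$ that is at least $2^\mu$.

We claim that $q_j\le n^2$, and hence $Q_j<2^\mu+n^2<2^{\mu+1}$. By induction, each
earlier $Q_i$ has at most $\mu$ prime factors. So $q_j$ is among the first $n\mu$
primes. The $r$-th prime is $O(r\log r)$ by Chebyshev's bound, which proves the
claim. Thus $\nu_j=Q_j/2^\mu$ lies in $[1,1+n^{-7}]$.

The $\nu_j$ are multiplicatively independent. Indeed, let $c\in\mathbb Z^d$ be
nonzero and let $j$ be the largest index with $c_j\ne0$. Then $q_j$ has nonzero
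exponent in the factorization of $\prod_i\nu_i^{c_i}$. Now put
$\rho_i=\prod_j\nu_j^{e_i(j)}$ and $\rho=\prod_j\nu_j^{t(j)}$. These numbers have
$3\mu$ and $3n\mu$ digits, respectively. They lie in the stated ranges because
$(1+n^{-7})^3\le1+\varepsilon^2$.
\end{proof}

Define $\alpha_i=(1+\varepsilon)\rho_i$, $\beta_i=\rho_i^2$,
$A=(1+\varepsilon)^k\rho$ and $B=\rho^2$, and let
\[
M_i=\begin{pmatrix}\alpha_i&3(\alpha_i-\beta_i)\\0&\beta_i\end{pmatrix},\qquad
f=\begin{pmatrix}f_x\\f_y\end{pmatrix}=\begin{pmatrix}4B-3A\\A\end{pmatrix},\qquad
\theta=2AB .
\]

\begin{lemma}\label{lem:matrix}
Let $|I|=k$. Then $(1,1)\cdot\prod_{i\in I}M_i\cdot f\ge\theta$ if and only if $I$
is a solution.
\end{lemma}

\begin{proof}
Upper triangular matrices with diagonal $(\alpha,\beta)$ and corner entry
$3(\alpha-\beta)$ are closed under multiplication, since
$3\alpha(\alpha'-\beta')+3(\alpha-\beta)\beta'=3(\alpha\alpha'-\beta\beta')$.
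Put $r=\rho^{-1}\prod_{i\in I}\rho_i$. As $|I|=k$, the product has diagonal
$(Ar,Br^2)$. Hence
\[
(1,1)\cdot\prod_{i\in I}M_i\cdot f
=Ar(4B-3A)+(3Ar-2Br^2)A=\theta\bigl(1-(1-r)^2\bigr).
\]
This is at least $\theta$ exactly if $r=1$. Apply Lemma~\ref{lem:product}.
\end{proof}

We record some estimates for later use. We have $\alpha_i,\beta_i\ge1$ and
\begin{equation}\label{eq:local}
\alpha_i=1+\varepsilon+O(\varepsilon^2),\qquad \beta_i=1+O(\varepsilon^2).
\end{equation}
Moreover, $A=1+k\varepsilon+O(n^2\varepsilon^2)$ and $B=1+O(n\varepsilon^2)$, which
gives
\begin{equation}\label{eq:global}
f_x,f_y=1+O(n\varepsilon),\qquad
\theta=f_x+f_y+4k\varepsilon+O(n^2\varepsilon^2).
\end{equation}

\subsection{Structure of the reduction}

We build a layered graph with weighted edges. Every layer has a state on each of
two \emph{lanes} $x,y$, and possibly a state on a third lane $z$. A \emph{step}
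connects two consecutive layers. Each lane present in both layers is continued by
an edge of weight one, subject to the following changes.
\begin{center}
\begin{tabular}{llc}
\hline
step&change&factor\\
\hline
$\op{wait}$&none&$1$\\
$\op{halve}(a)$&the edge on lane $a$ has weight $1/2$&$1$\\
$\op{double}(a)$&the edge on lane $a$ has weight $2$&$1/2$\\
$\op{add}(a,b)$&an extra edge of weight $1$ from lane $a$ to lane $b\neq a$&$1/2$\\
\hline
\end{tabular}
\end{center}
The probability of an edge is its weight times the factor of its step. All
probabilities are therefore $1/2$ or $1$, and those leaving a state sum to at most
one. The weight of a path is the product of its edge weights.

Lane $z$ is created by $\op{open}(a)$, which is a step $\op{add}(a,z)$ whose earlier
layer has no $z$-state. It is ended by $\op{close}(a)$, which is a step
$\op{add}(z,a)$ whose later layer has no $z$-state. We combine steps into three
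kinds of gadgets.

\smallskip
\noindent\textbf{Transfers.}
Let $c=\sum_{j=1}^{\ell}c_j2^{-j}$ with $c_j\in\{0,1\}$. The gadget
$\op{Tr}(a,b,c)$ starts with $\ell$ steps $\op{halve}(a)$. Then, for
$j=\ell,\dots,1$, it performs $\op{add}(a,b)$ if $c_j=1$ and $\op{wait}$ otherwise,
followed in both cases by $\op{double}(a)$. It has $3\ell$ steps. A path that stays
on one lane throughout has weight one, and the paths from lane $a$ to lane $b$ have
total weight $c$. Note that a digit of $c$ is represented by an edge and has no
state of its own.

\smallskip
\noindent\textbf{Multipliers.}
For $a\in\{x,y\}$ and dyadic $\gamma\in[5/4,2)$, the gadget $\op{Mul}(a,\gamma)$ is
\[
\op{open}(a);\ \op{Tr}(z,a,\gamma-5/4);\ \op{halve}(z)^2;\ \op{close}(a),
\]
where exponents denote repetition. The paths that enter and leave on lane $a$ have
total weight $1+(\gamma-5/4)+1/4=\gamma$. The other of the lanes $x,y$ is crossed
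with weight one. The path along lane $a$ has weight $1$, and the path through all
$z$-states has weight $1/4$. Hence:
\begin{equation}\label{eq:mul}
\text{each state on lane $a$ or $z$ carries at least $1/8$ of the weight $\gamma$.}
\end{equation}

\smallskip
\noindent\textbf{Switches.}
Write $2\varepsilon=2^{-g}$. By~\eqref{eq:local}, the numbers $\alpha_i-1$ and
$(\beta_i-1)/(2\varepsilon)$ lie in $[0,1)$. Write all of them with the same number
$\ell=O(\log n)$ of digits, where $\ell\ge g$. The gadget $\op{Sw}_i$ is
\[
\op{open}(x);\ \op{wait}^{7\ell};\ \op{Tr}(z,x,\alpha_i-1);\
\op{Tr}\Bigl(y,z,\frac{\beta_i-1}{2\varepsilon}\Bigr);\
\op{halve}(z)^g;\ \op{close}(y).
\]
Let $Z_i$ be the set of its $z$-states. Its size is $m=13\ell+g+1$ for every $i$,
and $7\ell+1>m/2$.

\smallskip
\noindent\textbf{The chain.}
Put $\gamma_i=3(\alpha_i-\beta_i)/(2\varepsilon)=3/2+O(\varepsilon)$. The chain
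$\M_1$ consists of the sequences
\[
\op{Mul}(x,\gamma_i);\ \op{Sw}_i;\ \op{Mul}(y,\gamma_i)\qquad(i=1,\dots,n),
\]
followed by $\op{Mul}(x,\frac32f_x)$ and $\op{Mul}(y,\frac32f_y)$. A state $s_0$
with $\iota(s_0)=1$ leads to both states of the first layer, with weight $1$ and
factor $1/2$. Both states of the last layer lead to a single goal state, with
weight $1$ and factor $1$.

The chain is acyclic, and its layers show that $\dppw(\M_1)\le3$. It is planar: if
the lanes are drawn in the order $x,z,y$, each step has at most one extra edge, and
this edge joins neighbouring lanes. The last two multipliers have $O(n\log n)$
steps and all other gadgets have $O(\log n)$ steps. So $\M_1$ has $O(n\log n)$
states.

Let $S$ be its state set and $R=S\setminus\bigcup_iZ_i$. Let $C$ be the product of
the factors of all steps (including the one leaving $s_0$), multiplied by
$\frac32\prod_i\gamma_i$. We normalize probabilities by $W(T)=\pr_T/C$ and choose
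\[
K=|R|+km,\qquad \lambda=C\theta .
\]
The number $\lambda$ has $O(n\log n)$ digits.

\begin{lemma}\label{lem:transfer}
If $R\subseteq T\subseteq S$, then
\[
W(T)=(1,1)\cdot\prod_{i=1}^n(\Id+E_i)\cdot f\qquad\text{with}\qquad
E_i=\begin{pmatrix}p_i&u_i\\0&v_i\end{pmatrix},
\]
where the matrices $E_i$ have the following properties.
\begin{enumerate}
\item $0\le p_i\le\alpha_i-1$ and $0\le v_i\le\beta_i-1$.
\item If $Z_i\subseteq T$, then $\Id+E_i=M_i$. Otherwise $u_i=0$.
\item If $|T\cap Z_i|\le m/2$, then $p_i=0$. If $T\cap Z_i=\emptyset$, then $E_i=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every path from $s_0$ to the goal crosses each step once, so it suffices to add up
weights. Besides the two paths of weight one along $x$ and $y$, there are three
kinds of paths through $\op{Sw}_i$.
\begin{itemize}
\item Paths from $x$ via $z$ back to $x$. They have total weight $\alpha_i-1$, and
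each visits the first $7\ell+1>m/2$ states of $Z_i$.
\item Paths from $y$ via $z$ back to $y$. They have total weight $\beta_i-1$.
\item One path from $x$ to $y$. It has weight $2\varepsilon$ and visits all of
$Z_i$.
\end{itemize}
Let $p_i,v_i,u_i'$ be the total weights of the paths of these three kinds that stay
in $T$. Together with its two multipliers, the switch acts on row vectors by
\[
\begin{pmatrix}\gamma_i&0\\0&1\end{pmatrix}
\begin{pmatrix}1+p_i&u_i'\\0&1+v_i\end{pmatrix}
\begin{pmatrix}1&0\\0&\gamma_i\end{pmatrix}
=\gamma_i\begin{pmatrix}1+p_i&\gamma_iu_i'\\0&1+v_i\end{pmatrix}.
\]
Put $u_i=\gamma_iu_i'$ and note that $2\varepsilon\gamma_i=3(\alpha_i-\beta_i)$. The
last two multipliers contribute the column vector $\frac32f$. Dividing by $C$ gives
the claim.
\end{proof}

All entries of the $E_i$ are $O(\varepsilon)$, and $n\varepsilon\le1$. The product
in the lemma is therefore $\Id+\sum_iE_i+O(n^2\varepsilon^2)$ entrywise. Using
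$v_i=O(\varepsilon^2)$ and~\eqref{eq:global}, we obtain
\begin{equation}\label{eq:expansion}
W(T)=\theta-4k\varepsilon+\sum_{i=1}^n(p_i+u_i)+O(n^2\varepsilon^2)
\qquad\text{for all }T\supseteq R.
\end{equation}
In particular, both $W(S)$ and $\theta$ are $2+O(n\varepsilon)$.

\subsection{Excluding bad subsystems}

Call $T$ \emph{good} if $T=R\cup\bigcup_{i\in I}Z_i$ for some $I$ with $|I|=k$, and
\emph{bad} otherwise. Good sets have exactly $K$ states. Bad sets fail for one of
two reasons. A state of $R$ is worth more than all switches together. An incomplete
switch earns about a quarter of the value of a complete one at best, and needs more
than half of its states to do so.

\begin{lemma}\label{lem:bad}
If $T$ is bad and $|T|\le K$, then $W(T)<\theta$.
\end{lemma}

\begin{proof}
Suppose first that some $s\in R$ is not in $T$. The paths from $s_0$ to the goal
inside $R$ form two families. The first uses lane $x$ and the $z$-states of the
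multipliers for $x$, and contributes $f_x$ to $W(S)$. The second does the same for
$y$ and contributes $f_y$. The state $s$ belongs to at least one family. If it lies
in a multiplier for that family, then by~\eqref{eq:mul} it carries at least $1/8$
of the weight of the family. Otherwise it lies on every path of the family. Hence
\[
W(T)\le W(S)-\tfrac18\min(f_x,f_y)=\tfrac{15}8+O(n\varepsilon)<\theta .
\]

Now let $R\subseteq T$. Let $c$ be the number of indices with $Z_i\subseteq T$, and
let $h$ be the number of other indices with $p_i>0$. The size bound and
Lemma~\ref{lem:transfer} give $cm+hm/2\le km$, that is, $h\le2(k-c)$. If $c=k$, no
further state fits into $T$ and $T$ is good. So $c\le k-1$. By
Lemma~\ref{lem:transfer} and~\eqref{eq:local},
\[
\sum_i(p_i+u_i)\le(4c+h)\varepsilon+O(n\varepsilon^2)
\le(4k-2)\varepsilon+O(n\varepsilon^2).
\]
Since $n^2\varepsilon^2\le\varepsilon/n$, equation~\eqref{eq:expansion} yields
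$W(T)\le\theta-2\varepsilon+O(\varepsilon/n)<\theta$.
\end{proof}

For the good set belonging to $I$, Lemma~\ref{lem:transfer} gives
$W(T)=(1,1)\prod_{i\in I}M_i\,f$. Lemmas~\ref{lem:matrix} and~\ref{lem:bad} now
imply:

\begin{proposition}\label{prop:one}
The SVS instance has a solution if and only if $(\M_1,K,\lambda)$ is a yes-instance
of the witness problem.
\end{proposition}

\subsection{Fixing the threshold}

The only long number left is $\lambda$. We move it into the graph by means of the
two-state automaton for binary expansions in Rabin's paper~\cite{Rabin63}.

The first step $\op{open}(x)$ of $\M_1$ loses probability $1/4$, so $\pr_S\le3/4$.
Also $\lambda/\pr_S=\theta/W(S)=1+O(n\varepsilon)$. Thus
\begin{equation}\label{eq:lambda}
0<\lambda<1\qquad\text{and}\qquad\pr_S<2\lambda .
\end{equation}
Write $\lambda=\sum_{j=1}^b\lambda_j2^{-j}$ with $\lambda_j\in\{0,1\}$,
$\lambda_b=1$ and $b=O(n\log n)$.

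The chain $\M_2$ puts $2b+1$ new steps in front of $\M_1$, for which we specify
probabilities directly. A new unique initial state moves to the states $x$ and $z$
of the first new layer with probability $1/2$ each. This layer has no $y$-state.
The steps read the digits $\lambda_b,\dots,\lambda_1$, followed by $b+1$ zeros.
\begin{itemize}
\item On digit $1$, lane $x$ moves to $x$ and to $y$ with probability $1/2$ each,
and lane $y$ continues with probability $1$.
\item On digit $0$, the roles of $x$ and $y$ are exchanged.
\item Lane $z$ continues with probability $1$ in the first $b$ steps and with
probability $1/2$ in the last $b+1$ steps.
\end{itemize}
In the last new layer, the $x$-state is a second goal state, the $y$-state is
deleted, and the $z$-state is identified with $s_0$. The chain $\M_2$ is again
acyclic and planar, has $\dppw\le3$, and has $O(n\log n)$ states. Let $R'$ be the
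set of its states outside $S$.

\begin{lemma}\label{lem:half}
The instances $(\M_1,K,\lambda)$ and $(\M_2,K+|R'|,1/2)$ are equivalent.
\end{lemma}

\begin{proof}
Condition on the first move going to $x$. Reading digit $c$ changes the probability
$v$ of being on lane $y$ to $(c+v)/2$. After $j$ steps, with $1\le j\le b$, the
value $v$ is an odd multiple of $2^{-j}$ in $(0,1)$. After $b$ steps it equals
$\lambda$, and then it is halved $b+1$ times. So each state on the new lanes $x,y$
is visited with conditional probability at least $2^{-b}\lambda$. From each of them
the new goal is reached with probability at least $1/2$, because the last digit is
$0$.

It follows that, for $T\subseteq S$, the set $R'\cup T$ has probability
\[
\tfrac12(1-2^{-b-1}\lambda)+\tfrac12\,2^{-b-1}\pr_T
=\tfrac12+2^{-b-2}(\pr_T-\lambda)
\]
in $\M_2$, where $\pr_T$ refers to $\M_1$. It remains to show that every set of
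probability at least $1/2$ contains $R'$. If the initial state or a new $z$-state
is missing, at most the first summand on the left survives. If a new state on lane
$x$ or $y$ is missing, at least $2^{-b-2}\lambda$ is lost. What remains is at most
$\frac12+2^{-b-2}(\pr_S-2\lambda)$, which is less than $1/2$ by~\eqref{eq:lambda}.
\end{proof}

The chain $\M_2$ can be computed in polynomial time, and its number of states
satisfies $N/\log N=O(n)$. Lemma~\ref{lem:svs}, Proposition~\ref{prop:one} and
Lemma~\ref{lem:half} therefore prove:

\begin{theorem}\label{thm:three}
The witness problem with threshold $1/2$ is NP-complete for acyclic planar DTMCs
that have $\dppw\le3$ (hence $\dtpw\le3$), one initial state, two goal states and
transition probabilities in $\{1/2,1\}$. Under ETH it cannot be solved on these
chains in time $2^{o(N/\log N)}$, where $N$ is the number of states.
\end{theorem}

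The reduction also produces the path partition, so supplying one with the input
does not help. By Proposition~\ref{prop:one}, a single goal state suffices if the
threshold is part of the input and written in binary. If self-loops are allowed,
all transition probabilities can be made equal to $1/2$: replace each transition of
probability one by a fair choice between staying and moving, which changes no value
$\pr_T$.

\section{Hardness for DTMCs with tree width one}

A tree has no room for parallel lanes. Instead, we connect $n$ sources and $n$
sinks through a random walk that almost forgets where it started. The probability
of a subsystem is then close to a bilinear form in the chosen sources and sinks.
Apart from the SVS instance, the notation of this section is independent of the
previous one.

\subsection{From vector sums to a bilinear form}

Let $z_i=\sum_je_i(j)(3n+1)^j$, $z=\sum_jt(j)(3n+1)^j$ and
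$a_i=(2k+n)(kz_i-z)$. We write $a(I)=\sum_{i\in I}a_i$, and likewise for other
sequences. No carries occur in base $3n+1$. Hence a set $I$ of size $k$ is a
solution exactly if $a(I)=0$.

Let $\bar a=\max(1,|a_1|,\dots,|a_n|)$, and let $\delta$ be the largest power of two
with $\delta\le(n\bar a)^{-3}$. Define
\[
c_i=\frac{n\,a_i^2}{2k+n},\qquad
\xi_i=1+\delta a_i+\delta^2c_i,\qquad \eta_i=1-\delta a_i .
\]
Each $c_i$ is an integer between $0$ and $\bar a^2$. So $\xi_i$ and $\eta_i$ are
multiples of $\delta^2$, and both are $1+O(\delta\bar a)$. For $X,Y\subseteq[n]$
put
\[
\Phi(X,Y)=\xi(X)\,\eta(Y)+\frac n2\sum_{i\in X\cap Y}\xi_i\eta_i,
\qquad \Phi_0=k^2+\frac{nk}2 .
\]

\begin{lemma}\label{lem:bilinear}
Let $|X|+|Y|\le2k$. If $X=Y$ and this set is a solution, then
$\Phi(X,Y)=\Phi_0+O(\delta^2/n)$. Otherwise
$\Phi(X,Y)\le\Phi_0-\delta^2+O(\delta^2/n)$.
\end{lemma}

\begin{proof}
We have $\Phi(X,Y)=|X||Y|+\frac n2|X\cap Y|+O(n^2\delta\bar a)$ and $|X||Y|\le k^2$.
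If $|X\cap Y|\le k-1$, this is at most $\Phi_0-n/2+O(1/n)$, and we are done.
Otherwise $X=Y=I$ with $|I|=k$. Then
\begin{align*}
\xi(I)\eta(I)&=k^2-\delta^2a(I)^2+k\delta^2c(I)-\delta^3a(I)c(I),\\
\xi_i\eta_i&=1+\delta^2(c_i-a_i^2)-\delta^3a_ic_i .
\end{align*}
Since $(k+\frac n2)c_i=\frac n2a_i^2$, all terms of order $\delta^2$ in $\Phi$
cancel except for $-\delta^2a(I)^2$. The terms of order $\delta^3$ sum to
$O(n^2\bar a^3\delta^3)=O(\delta^2/n)$. The claim follows because $a(I)$ is an
integer.
\end{proof}

\subsection{Structure of the reduction}

\noindent\textbf{The core.}
Let $L$ be the least integer with $3^{-L}\le\delta^2n^{-6}$. The core has states
$h_0,\dots,h_{n+1}$ and $w_{i,r}$ for $i\in[n]$ and $r\in[L]$. Write $w_{i,0}=h_i$,
and let $w_{i,L+1}$ be a state outside the core, called \emph{exit $i$}. The
transitions are as follows, for $i\in[n]$ and $r\in[L]$.
\begin{itemize}
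\item $h_0$ moves to $h_1$, and $h_{n+1}$ moves to $h_n$, with probability $1$.
\item $h_i$ moves to $h_{i-1}$ and $h_{i+1}$ with probability $1/4$ each, and to
$w_{i,1}$ with probability $1/2$.
\item $w_{i,r}$ moves to $w_{i,r-1}$ with probability $3/4$ and to $w_{i,r+1}$ with
probability $1/4$.
\end{itemize}
Let $H_{ij}$ be the probability that a walk started in $w_{i,L}$ leaves the core
through exit $j$. We write $\mathbf 1_{i=j}$ for $1$ if $i=j$ and for $0$ otherwise.

\begin{lemma}\label{lem:core}
$H_{ij}=\frac2{3n}+\frac13\mathbf 1_{i=j}+O(n^23^{-L})$.
\end{lemma}

\begin{proof}
Fix $j$. Let $\varphi(s)$ be the probability of leaving through exit $j$ from $s$,
with $\varphi(w_{i,L+1})=\mathbf 1_{i=j}$. Put
$\Delta_i=\varphi(w_{i,1})-\varphi(h_i)$. The linear equations at the states
$w_{i,r}$ give $\varphi(w_{i,r+1})-\varphi(w_{i,r})=3^r\Delta_i$ for $0\le r\le L$.
With $\Gamma=(3^{L+1}-1)/2$ we get
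\[
\Gamma\Delta_i=\mathbf 1_{i=j}-\varphi(h_i),
\qquad\text{and hence}\qquad|\Delta_i|\le3^{-L}.
\]
We also have $\varphi(h_0)=\varphi(h_1)$ and $\varphi(h_{n+1})=\varphi(h_n)$. For
$i\in[n]$, the equation at $h_i$ reads
\[
\bigl(\varphi(h_{i+1})-\varphi(h_i)\bigr)
-\bigl(\varphi(h_i)-\varphi(h_{i-1})\bigr)=-2\Delta_i .
\]
Summing over all $i$ shows $\sum_i\Delta_i=0$, and so $\sum_{i=1}^n\varphi(h_i)=1$.
Partial sums show $|\varphi(h_{i+1})-\varphi(h_i)|\le2n3^{-L}$. Therefore
$\varphi(h_i)=1/n+O(n^23^{-L})$. Finally,
\[
H_{ij}=\mathbf 1_{i=j}-3^L\Delta_i
=\mathbf 1_{i=j}-\frac{3^L}{\Gamma}\bigl(\mathbf 1_{i=j}-\varphi(h_i)\bigr),
\]
and $3^L/\Gamma=2/3+O(3^{-L})$.
\end{proof}

By the choice of $L$, it follows that for all $X,Y\subseteq[n]$,
\begin{equation}\label{eq:core}
\sum_{i\in X,\ j\in Y}\xi_iH_{ij}\eta_j
=\frac2{3n}\bigl(\Phi(X,Y)+O(\delta^2/n)\bigr).
\end{equation}

\smallskip
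\noindent\textbf{Number gadgets.}
The initial distribution will be uniform on the initial states. In this section,
the \emph{weight} of a path is the product of its transition probabilities. A
\emph{number gadget} of length $b$ has parameters $\sigma_r,\tau_r\in\{1/4,1/2\}$
and states $o_r,p_r,q_r,g_r$ for $r\in[b]$. Each $o_r$ is initial, each $g_r$ is a
goal state, and the transitions are
\[
o_r\xrightarrow{\ \sigma_r\ }p_r\xrightarrow{\ 1\ }q_r\xrightarrow{\ \tau_r\ }g_r,
\qquad q_r\xrightarrow{\ 1/2\ }p_{r+1}\quad(r<b).
\]
Every state lies on a path $o_rp_rq_rg_r$, which has weight at least $1/16$. This
will force witnesses to keep even the states of low-order digits.

The \emph{output} of the gadget is the total weight of the paths from its initial
states to $q_b$, namely $\sum_r\sigma_r2^{r-b}$. Its \emph{value} is the total
weight of the paths from $p_1$ to its goal states, namely $V=\sum_r\tau_r2^{1-r}$.
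Writing $\tau_r=(1+d_r)/4$ with $d_r\in\{0,1\}$, we have
\[
V=\tfrac12(1-2^{-b})+\tfrac12\sum_rd_r2^{-r}.
\]
So every number in $[1/2,1)$ with $b$ digits can be realized as a value. By symmetry
it can also be realized as an output.

\smallskip
\noindent\textbf{The chain.}
Let $F$ be the number of core states, let $m=F+1$, and let $2^{-b}=\delta^2/4$. For
each $i\in[n]$ we add the following to the core.
\begin{itemize}
\item A \emph{source}, which is a number gadget of length $b$ with output
$\frac34\xi_i$, and a \emph{sink}, which is one with value $\frac34\eta_i$.
Parameters that are not determined by this are set to $1/2$.
\item A directed path $\mathit{In}_i$ of $m$ new states that leads from the state
$q_b$ of the source to $w_{i,L}$. All $m+1$ transitions have probability $1/2$.
\item A directed path $\mathit{Out}_i$ of $m$ states that begins with exit $i$ and
leads to the state $p_1$ of the sink. All $m$ transitions have probability $1/2$.
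\end{itemize}

A path from an initial state to a goal state is either \emph{internal}, meaning that
it stays in one gadget, or \emph{crossing}. A crossing path runs from a source
through all of some $\mathit{In}_i$, then through the core, and then through all of
some $\mathit{Out}_j$ to a sink. For fixed $i$ and $j$, these paths have total
weight $\frac34\xi_i\cdot2^{-m-1}\cdot H_{ij}\cdot2^{-m}\cdot\frac34\eta_j$.
By~\eqref{eq:core}, the crossing paths with $i\in X$ and $j\in Y$ have total weight
\begin{equation}\label{eq:cross}
D\bigl(\Phi(X,Y)+O(\delta^2/n)\bigr),\qquad\text{where }D=\frac{3}{16n}\,2^{-2m}.
\end{equation}
Since every output is less than one and $m>n$, all crossing paths together have
weight at most $n2^{-m}<1/16$.

\smallskip
\noindent\textbf{The threshold.}
Choose a dyadic number $\omega>0$ with polynomially many digits such that
\begin{equation}\label{eq:omega}
D\bigl(\Phi_0-\tfrac23\delta^2\bigr)\le\omega\le D\bigl(\Phi_0-\tfrac13\delta^2\bigr).
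\end{equation}
One more gadget makes the threshold short. Let $W_1$ be the total weight of the
internal paths so far, which is dyadic. Choose $V\in[1/2,1)$ such that
$W_1+\omega-V/2$ is a multiple of $1/4$. Add a number gadget of polynomial length
with value $V$ and all $\sigma_r=1/2$. Identify one of its goal states with an
existing goal state, which creates no crossing paths. The internal paths of the new
gadget have total weight
\[
\sum_r\tau_r(1-2^{-r})=\sum_r\tau_r-V/2 .
\]
So if $W_0$ is the total weight of all internal paths, then $W_0+\omega$ is a
multiple of $1/4$.

Call the resulting chain $\M_3$. Let $G$ be the set of all its gadget states and
$\nu$ the number of its initial states, each of which gets initial probability
$1/\nu$. We set
\[
K=|G|+F+2km,\qquad\lambda=(W_0+\omega)/\nu .
\]
Then $\lambda$ is a multiple of $1/(4\nu)$, and $\lambda\le1$ because $W_0\le\nu/2$
and $\omega<1$. The construction takes polynomial time.

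The undirected graph of $\M_3$ is a tree. Indeed, the core and the gadgets are
trees, and each further part is attached to the previous ones at a single place.
Inspection of $h_i$, $w_{i,L}$, $p_r$ and $q_r$ shows that they have at most three
neighbours. All other states have at most two.

\subsection{Correctness of the reduction}

\begin{proposition}\label{prop:tree}
The SVS instance has a solution if and only if $(\M_3,K,\lambda)$ is a yes-instance
of the witness problem.
\end{proposition}

\begin{proof}
Let $I$ be a solution. Let $T$ consist of $G$, the core, and the paths
$\mathit{In}_i$ and $\mathit{Out}_i$ for $i\in I$. Then $|T|=K$.
By~\eqref{eq:cross}, Lemma~\ref{lem:bilinear} and~\eqref{eq:omega},
\[
\nu\cdot\pr_T=W_0+D\bigl(\Phi_0+O(\delta^2/n)\bigr)\ge W_0+\omega .
\]

Conversely, let $|T|\le K$ and $\pr_T\ge\lambda$. If $T$ missed a state of $G$, it
would lose an internal path of weight at least $1/16$. This exceeds the weight of
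all crossing paths, so we would have $\nu\cdot\pr_T<W_0$. Hence $G\subseteq T$.

Put $X=\{i:\mathit{In}_i\subseteq T\}$ and $Y=\{j:\mathit{Out}_j\subseteq T\}$. Then
$(|X|+|Y|)m\le F+2km$, and $F<m$ implies $|X|+|Y|\le2k$. Every crossing path in $T$
has $i\in X$ and $j\in Y$. Whatever part of the core $T$ contains,
\eqref{eq:cross} therefore gives
\[
\omega\le\nu\cdot\pr_T-W_0\le D\bigl(\Phi(X,Y)+O(\delta^2/n)\bigr).
\]
By~\eqref{eq:omega}, this excludes the second case of Lemma~\ref{lem:bilinear}. So
$X=Y$ is a solution.
\end{proof}

Together with Lemma~\ref{lem:svs}, this proves:

\begin{theorem}\label{thm:tree}
The witness problem is strongly NP-complete for DTMCs whose undirected graph is a
tree of maximum degree three, whose transition probabilities are multiples of $1/4$,
and whose initial distribution is uniform on a subset of the states. The numbers of
initial states and goal states are not bounded here.
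\end{theorem}

The tree width cannot be lowered, since without edges between distinct states one
simply picks the goal states of largest initial probability. Adding a state that
moves to each initial state with probability $1/\nu$, and increasing $K$ by one,
gives strong NP-completeness for chains with a single initial state and tree width
at most two.

\section{Conclusion}

The hardness of the witness problem on narrow Markov chains does not depend on large
numbers or on cycles. It persists for acyclic fair-coin chains of directed
path-partition width three with threshold $1/2$. Under ETH, the exponent of
exhaustive search can be improved on these chains by at most a logarithmic factor.
With many initial and goal states and transitions in both directions, the problem is
strongly NP-hard even on trees.

Two questions remain. The first is whether the logarithmic factor in
Theorem~\ref{thm:three} can be removed. The second is the complexity of the problem
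for chains with a single initial state whose undirected graph is a tree. If
transitions towards the initial state are allowed, neither the algorithm
of~\cite{FJB20} nor Theorem~\ref{thm:tree} covers this case.

\end{document}
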